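# THE STRENGTH OF CONTINUOUS FUNCTIONS ON RANDOM CORNER POLYHEDRA

Claude

*Autonomous unpublished manuscript*

Cutting planes given by subadditive functions are compared by the bounds they prove. The test problem is a corner relaxation with a fixed number $q$ of rows, $N$ integer variables, independent uniform data, and continuous variables of unit cost. All cuts of a family are added in one round, for all integer combinations of the rows, and $N\to\infty$. The continuous subadditive functions with at most $p\ge3$ linear pieces, taken together, are shown to give asymptotically the same bound as Gomory's mixed integer cuts if and only if $\log\log p=o(\log\log N)$. That bound is found explicitly and is a vanishing fraction of the optimum. Functions with $N^\theta$ pieces close the fraction $\min\{2\theta^2,1\}/q^2$ of the gap. Two-slope fill-in from groups of order at most $N^\theta$ closes $\min\{\theta^2,1\}/q^2$, and all cuts from $k$ combinations of rows close $k^2/q^2$.

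## 1. Review of the problems

Gomory and Johnson [10, 11] placed Gomory's mixed integer cut in a vast family of cuts given by subadditive functions, and showed that exponentially many of them are faces of corner polyhedra. We ask how complicated these functions must be before they prove a better bound than the mixed integer cut, and how much of the gap they then close. Both questions are answered for a corner problem with random data.

### 1.1. *The problem* $\mathrm P^+_-(U,f)$

Let $I=\mathbb R/\mathbb Z$, $U\subseteq I$ and $f\in I\setminus\{0\}$. The problem $\mathrm P^+_-(U,f)$ is
$$\sum_{v\in U}v\,t(v)+s^+-s^-\equiv f \pmod 1,$$
with $t:U\to\mathbb Z_+$ of finite support and $s^\pm\ge0$. A *valid inequality* is a non-negative triple $(\pi,\pi^+,\pi^-)$, with $\pi(0)=0$, such that all solutions satisfy $\sum\pi(v)t(v)+\pi^+s^++\pi^-s^-\ge1$.

For $U=I$, validity forces $\pi(f)\ge1$ and $\pi^\pm\ge1$. We call the inequality *subadditive* if $\pi(v+w)\le\pi(v)+\pi(w)$ for all $v,w$. Every minimal valid inequality is subadditive [11, Theorem 1.2]. The *mixed integer cut* has $\pi^+=1/f$, $\pi^-=1/(1-f)$ and $\pi(v)=\min\{\pi^+v,\pi^-(1-v)\}$ on $[0,1]$.

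Let $G_n$ be the subgroup of order $n$, and let $v^-,v^+$ be its points on either side of $v\notin G_n$. For $f\notin G_n$, every extreme valid inequality of $\mathrm P^+_-(G_n,f)$ satisfies [11, Theorem 1.8]
$$\pi(f^-)+\pi^+(f-f^-)=1=\pi(f^+)+\pi^-(f^+-f).\tag{1.1}$$
Its *two-slope fill-in*
$$\pi(v)=\min\{\pi(v^-)+\pi^+(v-v^-),\ \pi(v^+)+\pi^-(v^+-v)\}\tag{1.2}$$
is valid for $\mathrm P^+_-(I,f)$ [11, Theorem 1.10].

### 1.2. *A random corner problem*

Fix $q\ge1$. Let $u_0,\dots,u_N$ be uniform on $I^q$ and $c_1,\dots,c_N$ uniform on $[0,1]$, all independent. Write $u(t)=\sum_{j=1}^N t_ju_j$. The problem is
$$\min\Big\{c\cdot t+\sum_{i=1}^q(s_i^++s_i^-):\ u(t)+s^+-s^-\equiv u_0,\quad t\in\mathbb Z_+^N,\ s^\pm\in\mathbb R^q_+\Big\}.\tag{1.3}$$
Its linear relaxation has value $0$, so its optimum is the whole gap.

A *multiplier* $m\in\mathbb Z^q\setminus\{0\}$ combines the rows into one. A valid inequality for $\mathrm P^+_-(I,m\cdot u_0)$ then gives the cut
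$$\sum_j\pi(m\cdot u_j)t_j+\sum_i\big(\psi(m_i)s_i^++\psi(-m_i)s_i^-\big)\ge1,\tag{1.4}$$
where $\psi(r)=\max\{\pi^+r,-\pi^-r\}$.

### 1.3. *Families of cuts*

The *bound* of a family of cuts is the infimum of the objective over the real points $(t,s^+,s^-)\ge0$ satisfying every cut in the family. We consider four bounds. The first three use (1.4) with all multipliers.

- $z_{\rm mi}$ uses the mixed integer cuts.
- $z_{\rm pl}(p)$ uses all subadditive valid inequalities whose function $\pi$ is continuous and has at most $p$ linear pieces.
- $z_{\rm fill}(n)$ uses the fill-ins (1.2) of all extreme inequalities for all groups $G_{n'}$ with $n'\le n$.
- $z_{\rm row}(k)$ uses, for every integer $k\times q$ matrix $B$, all linear inequalities valid for the relaxation $B(u(t)+s^+-s^--u_0)\equiv0$.

Functions tailored to the instance are included in these families. The optimum of (1.3) is $z_{\rm row}(q)$.

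### 1.4. *The bounds*

Put $L=\log N$ and
$$a=\frac1{4\zeta(2)},\qquad \frac1\kappa=\frac12\int_0^\infty\Big(\frac1y-\frac1{e^y-1}\Big)^2dy,$$
so that $a\approx0.152$ and $\kappa\approx2.63$. Between random quantities, $\sim$ means that the ratio tends to $1$ in probability. "With high probability" (w.h.p.) means with probability tending to $1$.

**Theorem 1.1.** *For problem* (1.3), *with $q$ fixed and $N\to\infty$, we have $z_{\rm mi}\sim\kappa qL/N$. Let $p=p(N)\ge3$.*

(a) *$z_{\rm pl}(p)\sim z_{\rm mi}$ if and only if $\log\log p=o(\log\log N)$.*

(b) *If $\log p\le L^\alpha$ for a fixed $\alpha<\frac12$, then w.h.p. $z_{\rm pl}(p)\le C(\alpha,q)\,z_{\rm mi}$.*

(c) *If $\log p\ge L^\alpha$ for a fixed $\alpha>\frac12$, then $z_{\rm pl}(p)\sim a\min\{2\log^2p,\,L^2\}/N$.*

**Theorem 1.2.** *For the same problem, and fixed $\theta>0$ and $1\le k\le q$,*
$$z_{\rm fill}(N^\theta)\sim a\min\{\theta^2,1\}L^2/N,\qquad z_{\rm row}(k)\sim ak^2L^2/N.$$

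Thus, in this model, all functions with $(\log N)^{100}$ pieces together add nothing, to first order, to the mixed integer cuts. A constant fraction of the gap requires a number of pieces that is a power of $N$. On the other hand, $N^{1/\sqrt2}$ pieces give asymptotically everything that one-row cuts can give.

The constants have a simple meaning. In the range of (c), a function proving the bound $z$ needs about one piece for each integer vector $t$ of cost at most $z/2$. The fill-in needs about one grid point for each vector of cost at most $z$.

### 1.5. *Earlier work*

Fischetti and Saturni [9] and Dash and Günlük [6] found in computations that group cuts often add little to mixed integer cuts. Single cuts have been compared coefficient by coefficient [5] and by the volume they remove [2]. Our use of Kneser's theorem in Lemma 2.4 follows Basu, Conforti, Di Summa and Zambelli [2]. Probabilistic comparisons for two rows with continuous variables appear in [7].

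Gaps of order $\log^2N/N$ are familiar from random knapsack problems [17, 8, 4]. The case $k=q$ of Theorem 1.2 is of that kind and serves only as our yardstick.

The reflection in Lemma 3.2 descends from [11, Section 4] and from the symmetrizations in [3, 16]. Reference [16] also distinguishes cases at the value $\frac12$. Our mean-square estimates use the idea of the leftover hash lemma [13]. The main difficulty here is to make them hold for all multipliers at once.

## 2. Properties of the random problem and of subadditive functions

### 2.1. *Conventions*

The sorted costs are distributed as $\Gamma_j/\Gamma_{N+1}$, where the $\Gamma_j$ are the arrival times of a Poisson process of rate $1$. Almost surely $\Gamma_j/j\to1$. We condition on this process and multiply the objective by $\Gamma_{N+1}$.

From now on, therefore, $0<c_1<c_2<\cdots$ *is a fixed sequence with $c_j/j\to1$, and the continuous variables have cost $D\sim N$.* We prove the theorems in this setting, with the factor $1/N$ removed. The original statements follow by dominated convergence.

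The *data* are $u_0,\dots,u_N$. An event has *overwhelming probability* if its complement has probability $O(N^{-C})$ for every fixed $C$. The symbol $\mathbb E$ refers to auxiliary random variables, with the data held fixed.

We write $\|v\|$ for the distance from $v\in I$ to $0$, $|m|$ for the maximum norm, and $e(v)$ for the standard character of $I$. Since $\pi^\pm\ge1$, setting every $s_i^\pm=1/N$ satisfies all cuts (1.4) with $|m|>N$, at cost $O(1)$. So upper bounds for these cuts need only treat $|m|\le N$.

The Fejér kernel $F(w)=M^{-1}|\sum_{l=0}^{M-1}e(lw)|^2$ satisfies $|1-e(w)|^2F(w)\le4/M$ and $\int F^2\ge2M/3$. Hence the Jackson kernel $J_M=F^2/\int F^2$ is a probability density and a trigonometric polynomial of degree less than $2M$, with
$$16\int\|w\|^2J_M\le\int|1-e(w)|^2J_M\le 6/M^2.\tag{2.1}$$
In particular $\int\|w\|J_M\le1/M$, and $J_M\le4M$.

### 2.2. *Cheap integer vectors*

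Let $T(z)=\{t\in\mathbb Z^N_+:c\cdot t\le z\}$. Put $Q=\lceil\log L\rceil$ and *reserve* the three sets of columns $S_i=\{Q+i,2Q+i,\dots\}$, $i=0,1,2$. Let $T'(z)$ consist of the vectors of $T(z)$ that use no reserved column.

**Lemma 2.1.** *If $\ell\to\infty$ and $\ell=O(L)$, then $\log|T(a\ell^2)|\sim\log|T'(a\ell^2)|\sim\ell$. The entries of these vectors are $O(L^2)$.*

**Proof.** If $c_j=j$, then $T(z)$ lists the partitions of the integers up to $z$, and $\log|T(z)|\sim2\sqrt{\zeta(2)z}$ by Hardy and Ramanujan [12]. In general, $(1-\varepsilon)j\le c_j\le(1+\varepsilon)j$ outside a fixed finite set of columns, and those columns affect the count by a factor polynomial in $z$. This proves the assertion for $T$. By the same formula, the reserved columns contribute a factor $\exp O(\sqrt{z/Q})=e^{o(\ell)}$. Finally, $t_j\le z/c_1$. ∎

### 2.3. *Sums over multipliers*

Write $m\cdot u=(m\cdot u_0,\dots,m\cdot u_N)$.

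**Lemma 2.2.** *Let $F$ be a trigonometric polynomial on $I^{N+1}$, of degree at most $H$ in each variable. Let $\Phi\subset\mathbb Z^q$ be finite, and put $\Sigma=\sum_{m\in\Phi}F(m\cdot u)$.*

(i) *If $0\le F\le1$, then for every integer $r\ge1$,*
$$\Pr\{\Sigma\ge(2H+1)^r+1\}\le\Big(|\Phi|\int F\Big)^r.$$

(ii) *If $0\le F\le R$ and $0\notin\Phi$, then $\Sigma$ has mean $|\Phi|\int F$ and variance at most $(2H+1)^2R\,|\Phi|\int F$.*

**Proof.** Call $(m_1,\dots,m_r)$ *free* if $\sum l_im_i\ne0$ whenever the integers $l_i\in[-H,H]$ are not all zero. For a free tuple, expand $\prod_iF(m_i\cdot u)$ in characters. Only the product of the constant terms has non-zero mean, so the mean is $(\int F)^r$.

A free $i$-tuple can be extended by all but at most $(2H+1)^{i+1}$ vectors, since an excluded vector is determined by the coefficients of a relation. On the event in (i), the sum of $\prod_iF(m_i\cdot u)$ over the free $r$-tuples from $\Phi$ is therefore at least $1$. Markov's inequality gives (i).

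In (ii), free pairs have covariance zero. There are at most $(2H+1)^2|\Phi|$ other pairs, each with covariance at most $R\int F$. ∎

Put $K=\lceil L\log L\rceil$. Let $\tau^{[h]}$ be the sum of $h$ independent unit vectors, each chosen uniformly from the first $K$ columns of $S_1$. Its cost is $O(hL\log^2L)$, and
$$\mathbb E\,e(m\cdot u(\tau^{[h]}))=A(m)^h,$$
where $A(m)$ is the average of $e(m\cdot u_j)$ over those columns. The next estimate is the usual one for random Cayley graphs [1].

**Lemma 2.3.** *For fixed $C$, with overwhelming probability $|A(m)|\le\frac12$ for all $0<|m|\le N^C$.*

**Proof.** Hoeffding's inequality, applied to the real and imaginary parts, bounds the failure probability for one $m$ by $4e^{-K/18}$. ∎

### 2.4. *The values of a subadditive function*

Let $Z(y)=\int_0^1e^{-yb}\,db$. The density $e^{-yb}/Z(y)$ on $[0,1]$ has mean $1/y-1/(e^y-1)$, which decreases from $\frac12$ to $0$ as $y$ increases. For $0<b<\frac12$, let $y(b)$ be the parameter giving mean $b$. Put $y(b)=0$ for $b\ge\frac12$, and define
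$$\Lambda(b)=-b\,y(b)-\log Z(y(b)).$$
Then $y(b)\le1/b$ and $\Lambda'=-y$. Consequently
$$\int_0^{1/2}\Lambda(b)\,db=\int_0^{1/2}b\,y(b)\,db=\frac1\kappa,\qquad \sum_j\Lambda(c_j/z)\sim\frac z\kappa\quad(z\to\infty).\tag{2.2}$$
The last relation holds because $\Lambda$ is monotone and grows at most logarithmically at $0$.

**Lemma 2.4.** *Let $g:I\to[0,1]$ be continuous and subadditive, with $g(0)=0$ and $g(f)=1$. Then $\int e^{-yg}\le Z(y)$ for all $y\ge0$.*

The mixed integer cut gives equality.

**Proof.** Let $A_b=\{v:g(v)<b\}$, and let $|\cdot|$ denote measure. Kneser's theorem [15] states that $|A+A'|\ge\min\{1,|A|+|A'|\}$ for non-empty open subsets of $I$. Also $A+A'=I$ when $|A|+|A'|>1$. If positive numbers $b_i$ sum to $1$, then $A_{b_1}+\dots+A_{b_r}$ misses $f$. It follows that $\sum|A_{b_i}|\le1$.

We average this inequality over random partitions of $1$, in the spirit of perfect packings [14]. Cut $I$ into arcs at the points of a Poisson process of rate $y>0$. Give an arc of length $b<1$ the weight $|A_b|$. If there is exactly one point, give its arc weight $1$. The total weight is at most $1$, and is $0$ when there is no point. Its mean is thus at most $1-e^{-y}=yZ(y)$.

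The arc following a given point has exponential length, truncated at $1$. So the mean total weight also equals
$$y\Big(e^{-y}+\int_0^1ye^{-yb}|A_b|\,db\Big)=y\int e^{-yg}.\qquad∎$$

The number of pieces enters our upper bounds only through the next lemma.

**Lemma 2.5.** *Let $\pi$ be the function of a subadditive valid inequality, continuous and with at most $p$ pieces. Let $0<\eta<1$ and $M=\lceil4p/\eta^2\rceil$. There is a continuous $\rho:I\to[0,1]$ such that*
$$\int\rho\ge\tfrac12-\eta,\qquad \int e^{-y\rho}\le Z(y)+\eta y\quad(y\ge0),\tag{2.3}$$
*and, for every $v\in I$ and every random $W\in I$ with $\mathbb E\|W\|\le2/M$,*
$$\mathbb E\,\rho(v+W)\le\pi(v)+\eta.\tag{2.4}$$

**Proof.** Lemma 2.4 applies to $g=\min\{\pi,1\}$. We have $\int|g'|\le p$. We also have $\int g\ge\frac12$, since $g(v)+g(f-v)\ge1$.

Put $\delta=\eta/(2p)$ and $\rho(v)=\min_{\|w\|\le\delta}g(v+w)$. Then $\rho\le g$ and $\int(g-\rho)\le2\delta p=\eta$, which gives (2.3). Further, $\rho(v+W)\le g(v)$ unless $\|W\|>\delta$. That event has probability at most $2/(M\delta)\le\eta$. ∎

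## 3. Construction of strong inequalities

This section proves all the lower bounds. We use the following observation: if a non-negative combination of cuts has right-hand side $z$, and each coefficient is at most $1+o(1)$ times the corresponding cost, then the bound is at least $(1-o(1))z$.

### 3.1. *Averages of mixed integer cuts*

**Lemma 3.1.** *Fix $\varepsilon>0$. Let $n=O(L)$, and let $b_1,\dots,b_n$ be positive numbers, not depending on the data, with $\max_j1/b_j=O(L)$ and $\sum\Lambda(b_j)\le(1-\varepsilon)qL$. Then w.h.p. some convex combination of mixed integer cuts has coefficients*

- *at most $(1+o(1))b_j$ on $t_j$, uniformly for $j\le n$;*
- *at most $1$ on the other $t_j$;*
- *$O(N/L^2)$ on the continuous variables.*

**Proof.** Take independent $V_1,\dots,V_n\in I$ with densities $\nu_j(v)=e^{-2y_j\|v\|}/Z(y_j)$, where $y_j=y(b_j)$. Then $2\mathbb E\|V_j\|\le b_j$, and $\log\nu_j(V_j)$ has mean $\Lambda(b_j)$. Its variance is at most $2$, because $2y_j\|V_j\|$ is a standard exponential variable conditioned to be at most $y_j$.

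By Chebyshev's inequality, $\prod\nu_j(V_j)\le N^{(1-\varepsilon/2)q}$ with probability $1-o(1)$. Condition on this event and put $V_0=\frac12$. Then add to each of the $n+1$ coordinates an independent variable with density $J_M$, where $M=\lceil L^2\rceil$.

The resulting density $\nu$ is a trigonometric polynomial of degree less than $2M$ in each variable. It is bounded by $N^{(1-\varepsilon/2)q+o(1)}$, and
$$2\int\|v_j\|\,\nu\le(1+o(1))b_j,\qquad \int\|v_0-\tfrac12\|\,\nu\le1/M.$$

Let $\Phi=\{1,\dots,\lfloor N/L^2\rfloor\}^q$. The convolution $\chi=\|\cdot\|*J_M$ differs from $\|\cdot\|$ by at most $1/M$. Apply Lemma 2.2(ii) to the $n+2$ polynomials $\nu$, $\nu\chi(v_j)$ and $\nu\chi(v_0-\frac12)$. Their averages over the points $m\cdot u$, $m\in\Phi$, have variance at most $N^{-\varepsilon q/2+o(1)}$. So w.h.p. all these averages are within $1/M$ of the corresponding integrals.

Now choose $m\in\Phi$ with probability proportional to $\nu(m\cdot u)$. Then
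$$2\mathbb E\|m\cdot u_j\|\le(1+o(1))b_j,\qquad \mathbb E\|m\cdot u_0-\tfrac12\|=O(L^{-2}).$$
Condition further on $\|m\cdot u_0-\frac12\|\le1/L$, which has probability $1-O(1/L)$. For such $m$, the mixed integer cut has $\pi^\pm=2+o(1)$ and $\pi(v)\le\min\{1,(2+o(1))\|v\|\}$. The mean of these cuts is the required combination. ∎

Take $z=(1-2\varepsilon)\kappa qL$, and $b_j=c_j/z$ for the columns with $c_j\le z$. By (2.2) the lemma applies. Since $\varepsilon$ is arbitrary, w.h.p.
$$z_{\rm mi}\ge(\kappa q-o(1))L.\tag{3.1}$$

### 3.2. *Fill-in and reflection*

For points $v_j\in I$, weights $b_j>0$ and a slope $\lambda>0$, define
$$\sigma(v)=\min_{t\ge0,\ t\text{ integer}}\Big\{b\cdot t+\lambda\Big\|v-\sum_jt_jv_j\Big\|\Big\}.$$
This two-slope function is subadditive, with $\sigma(v_j)\le b_j$ and $\sigma(v)\le\lambda\|v\|$. Hence $(\sigma,\lambda,\lambda)$ is valid for $\mathrm P^+_-(I,f)$ whenever $\sigma(f)\ge1$. If $f$ is uniform and independent of the $v_j$, then
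$$\Pr\{\sigma(f)<1\}\le\frac2\lambda\,\#\{t:b\cdot t<1\}.\tag{3.2}$$

**Lemma 3.2.** *If $\sigma(f)\ge1$, there is a subadditive valid inequality $(\pi,\lambda,\lambda)$ for $\mathrm P^+_-(I,f)$ such that $\pi\le\min\{\sigma,1\}$ and $\pi$ is continuous with at most $6\,\#\{t:b\cdot t<\frac12\}$ pieces.*

**Proof.** Put $\sigma_0=\min\{\sigma,\frac12\}$ and
$$\pi(v)=\tfrac12+\sigma_0(v)-\sigma_0(f-v).$$
Then $0\le\pi\le1$ and $\pi(v)+\pi(f-v)=1$.

Recall that $\sigma(v)+\sigma(f-v)\ge1$. If $\sigma(v)<\frac12$, this gives $\pi(v)=\sigma(v)$. Otherwise $\pi(v)=\max\{\frac12,1-\sigma(f-v)\}$, which lies in $[\frac12,\sigma(v)]$. Thus $\pi\le\sigma$, with equality wherever $\pi<\frac12$. In particular $\pi(0)=0$ and $\pi(f)=1$.

By the symmetry of $\pi$, subadditivity means that $\pi(v)+\pi(v')+\pi(v'')\ge1$ whenever $v+v'+v''=f$. This is clear if two of the terms are at least $\frac12$. Otherwise, say $\pi(v),\pi(v')<\frac12$. Then
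$$\pi(v'')\ge1-\sigma(v+v')\ge1-\sigma(v)-\sigma(v')=1-\pi(v)-\pi(v').$$
Validity follows from subadditivity and $\pi(v)\le\lambda\|v\|$.

Between consecutive points $\sum t_jv_j$ with $b\cdot t<\frac12$, the function $\sigma_0$ has at most three pieces. Reflection at most doubles the number of breakpoints. ∎

**Property 3.3.** *The asymptotic values in Theorem* 1.1(c) *and Theorem* 1.2 *are lower bounds, up to a factor $1-o(1)$, w.h.p.*

**Proof.** Fix $\varepsilon>0$. In (i) and (ii), let $v_j$ and $f$ be the entries of the first row, and put $z=a\ell^2$ and $b_j=c_j/z$.

(i) Take $\ell=(1-\varepsilon)\min\{\sqrt2\log p,L\}$ and $\lambda=D/z$. Lemma 2.1 and (3.2) give $\sigma(f)\ge1$ w.h.p. Lemma 3.2 then supplies a cut proving the bound $z$, with at most $6|T(z/2)|\le p$ pieces.

(ii) Take $n=\lfloor N^\theta\rfloor$, $\ell=(1-\varepsilon)\min\{\theta,1\}L$ and $\lambda=\min\{D,n/L\}/z$. Again $\sigma(f)\ge1$ w.h.p. The valid inequalities for $\mathrm P^+_-(G_n,f)$ form a closed convex subset of a finite-dimensional non-negative orthant. So the restriction of $(\sigma,\lambda,\lambda)$ to $G_n$ is at least a convex combination of extreme ones. By (1.2), the same combination of their fill-ins has coefficient at most
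$$\sigma(v_j^-)+\lambda/n\le\sigma(v_j)+2\lambda/n\le(c_j+2/L)/z$$
on $t_j$. Its continuous coefficients are at most $D/z$. Hence $z_{\rm fill}(n)\ge(1-o(1))z$.

(iii) Keep the first $k$ rows, and let $z=a(1-\varepsilon)^2k^2L^2$. This relaxation has a solution of cost at most $z$ with probability at most $|T(z)|(2z/D)^k=o(1)$. Hence w.h.p. $z_{\rm row}(k)\ge z$. ∎

### 3.3. *The first improvement on mixed integer cuts*

**Property 3.4.** *If $\log p\ge L^\alpha$ for a fixed $\alpha\in(0,\frac12)$, then w.h.p. $z_{\rm pl}(p)\ge(\kappa q+\alpha/200-o(1))L$.*

**Proof.** We construct one cut for each power of two $\ell\in[L^{\alpha/2},L^\alpha]$. There are $O(\log L)$ such values, and at least $\frac\alpha2\log L$ for large $N$.

By Dirichlet's approximation theorem, some multiple of the first row has entries $v_j$ satisfying $\|v_j\|\le e^{-3\ell}$ for $j\le L/(4\ell)$. The multiple may be taken positive and at most
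$$\lceil e^{3\ell}\rceil^{L/(4\ell)}=N^{3/4+o(1)}.$$
It does not depend on $u_0$, so the new right-hand side $f$ is uniform and independent of the $v_j$.

Form $\sigma$ from the columns $j\le L^2$, with $\lambda=e^{2\ell}$ and all weights $1/h$, where $h=\lfloor\ell/(4\log L)\rfloor$. At most $(L^2+1)^h\le e^{3\ell/4}$ vectors have weight less than $1$. By (3.2), w.h.p. $\sigma(f)\ge1$ for all our values of $\ell$.

Lemma 3.2 gives a cut with at most $6e^{3\ell/4}\le p$ pieces. Its coefficient on $t_j$ is at most
$$e^{-\ell}\ \ \text{if } j\le L/(4\ell),\qquad 5(\log L)/\ell\ \ \text{if } j\le L^2,\qquad 1\ \ \text{for all } j.$$
Its continuous coefficients are at most $N^{3/4+o(1)}$.

Add these cuts, each with weight $L/(100\log L)$. The right-hand side is at least $\alpha L/200$. For $j\le L^2$, summing the geometric series over $\ell>L/(4j)$ bounds the coefficient of $t_j$ by
$$o(1)+\min\{2j/5,\ L^{1-\alpha/2}/10\}.$$
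The second term is absent when $j\le L^{1-\alpha}/4$. For $j>L^2$ the coefficient is $O(L)$. With $n_1=L^{1-\alpha/4}$, the coefficient is therefore at most $c_j/2$ for $j\le n_1$, and uniformly $o(c_j)$ for $j>n_1$. The continuous coefficients are $o(D)$.

Now let $z=(1-2\varepsilon)\kappa qL$. Apply Lemma 3.1 to the columns with $c_j\le z$, taking $b_j=c_j/(2z)$ for $j\le n_1$ and $b_j=c_j/z$ otherwise. Since $|\Lambda'(b)|\le1/b$, the halving adds at most $n_1\log2=o(L)$ to $\sum\Lambda(b_j)$.

Add $z$ times the resulting combination to the previous sum. All coefficients are at most $1+o(1)$ times the costs, and the right-hand side is at least $z+\alpha L/200$. ∎

## 4. Points satisfying all cuts with $p$ pieces

For an upper bound we need one cheap point that satisfies infinitely many cuts. If $\tau$ is a random non-negative integer vector with $\mathbb E\tau\le x$, subadditivity gives
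$$\sum_j\pi(m\cdot u_j)x_j\ge\mathbb E\,\pi(m\cdot u(\tau)).\tag{4.1}$$
We will choose $\tau$ so that $m\cdot u(\tau)$ is well spread over $I$. The vector $\tau$ may depend on $m$, but $x$ may not.

### 4.1. *Spreading a distribution*

The *energy* of a random element of $I$ with density $\varphi$ is $\int\varphi^2$.

**Lemma 4.1.** *Fix $\alpha\in(0,\frac12)$, and let $3\le E_0\le\exp(L^\alpha)$. There are non-random numbers $\xi_i\in[0,1]$, vanishing beyond an index $O(L/\log L)$, such that*
$$\sum_i i\,\xi_i=O\big(L(1+\log\log E_0)/\log L\big)$$
*and the following holds. Let $X$ have a given distribution of energy at most $E_0$, and let $v_1,v_2,\dots$ be independent and uniform on $I$. With probability at least $1-LN^{-q-1}$ over the $v_i$, there is a random non-negative integer vector $\tau$, independent of $X$, such that $\mathbb E\tau\le\xi$ and $X+\sum\tau_iv_i$ has energy at most $L^{1/8}$.*

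**Proof.** We first describe one step, with parameters $n$ and $w$. Let $\varphi$ be the current density, and put $R(v)=\int\varphi(v')\varphi(v'+v)\,dv'$. The function $R$ is even and non-negative, $\int R=1$, and $R(0)$ is the current energy.

Starting with an empty set $S$, examine unused indices in order. Accept $j$ into $S$ if
$$\sum_{i\in S}R(v_j-v_i)\le nw,$$
and stop when $|S|=n$. By Markov's inequality, each index is rejected with conditional probability at most $1/w$. Add $v_j$ to the current variable, with $j$ chosen uniformly from $S$. The new energy is
$$n^{-2}\sum_{i,j\in S}R(v_i-v_j)\le R(0)/n+2w.\tag{4.2}$$

Let $\beta=L^{(1-2\alpha)/8}$, and let $h_0\ge1$ be the least power of two with $\beta^{2h_0}\ge E_0$. For large $N$ we have $h_0\le\log E_0\le L^\alpha$. We run phases $h=h_0,h_0/2,\dots,1$. Phase $h$ consists of $2h$ steps with
$$n=n_h=\Big\lceil\frac{(q+1)L}{h^2\log\beta}\Big\rceil\ge\beta,\qquad w=\beta^h/8.$$
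It draws on its own block of $4hn_h$ consecutive indices. The blocks are placed in the order of the phases, and we put $\xi_i=1/n_h$ on block $h$.

If the energy before phase $h$ is at most $\beta^{2h}$, then (4.2) bounds it afterwards by $1+4w\le\beta^h$. The phase runs out of indices only if at least half of its block is rejected. For large $N$ this has probability at most
$$2^{4hn_h}w^{-2hn_h}=(32\beta^{-h})^{2hn_h}\le\beta^{-h^2n_h}\le N^{-q-1}.$$
There are $O(1+\log\log E_0)$ phases. If all succeed, the final energy is at most $\beta$. The chosen indices define $\tau$, and $\mathbb E\tau\le\xi$ because the sets $S$ are disjoint.

Block $h$ ends at an index $O(L/(h\log L))$, and $\xi$ has total mass $4h$ on it. So each phase contributes $O(L/\log L)$ to $\sum i\xi_i$. ∎

### 4.2. *Functions with few pieces*

**Property 4.2.** *Fix $\alpha<\frac12$ and $\varepsilon\in(0,1)$. If $3\le p\le\exp(L^\alpha)$, then w.h.p.*
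$$z_{\rm pl}(p)\le(1+\varepsilon)^2\kappa qL+C(\alpha,\varepsilon,q)\,\frac{L(1+\log\log p)}{\log L}.$$

**Proof.** (i) *The main part of the point.* Put $z=(1+\varepsilon)\kappa qL$, $b_j=c_j/z$ and $y_j=y(b_j)$. By (2.2), we can fix $b_*>0$ so that the set $S=\{j:b_*\le b_j<\frac12\}$ satisfies
$$\sum_{j\in S}\Lambda(b_j)\ge(1+\varepsilon/2)qL$$
for large $N$. Let $Y=\sum_Sb_jy_j$. Put $x_j=y_j/Y$ on $S$ and $x_j=0$ elsewhere. Then $c\cdot x=z$ and $\sum x_j\le1/b_*$.

Fix a small $\eta>0$, depending only on $\varepsilon$ and $q$, and let $M=\lceil4p/\eta^2\rceil$.

(ii) *Reduction to few functions.* Let $W$ have density $J_M$, so that its energy is at most $4M$. For each $0<|m|\le N$, apply Lemma 4.1 to $W$ and $v_i=m\cdot u_i$, with $E_0=4M$ and a slightly larger $\alpha$. W.h.p. every application succeeds. Only $o(L)$ initial columns are used, and none of them lies in $S$. Condition on those columns.

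For a given $m$, we now have $X=W+m\cdot u(\tau)$ with energy at most $\beta=L^{1/8}$. Let $X'$ be an independent copy. For $\rho:I\to[0,1]$, put $\bar\rho(v)=\mathbb E\rho(v+X+X')$. The Fourier coefficients of $\bar\rho$ are $\hat\rho(l)\phi_l^2$, where $\phi_l=\mathbb E\,e(lX)$ and $\sum|\phi_l|^2\le\beta$.

At most $\beta^3$ frequencies have $|\phi_l|>1/\beta$. If $\hat\rho_1$ and $\hat\rho_2$ agree within $\beta^{-2}$ at those frequencies, the Cauchy–Schwarz inequality gives
$$\sup|\bar\rho_1-\bar\rho_2|\le\beta^{-1}+\beta^{-1/2}=o(1).$$
So the functions satisfying (2.3) fall into $O(\beta^4)^{\beta^3}=N^{o(1)}$ classes, within each of which $\bar\rho$ varies by $o(1)$. Choose a representative of each class.

(iii) *One function at a time.* Let $\rho$ be a representative. Jensen's inequality, (2.3) and $Z(y)\ge1/(1+y)$ give
$$\int e^{-y\bar\rho}\le\int e^{-y\rho}\le Z(y)e^{\eta y(1+y)}.$$
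The points $m\cdot u_j$, $j\in S$, are still independent and uniform. Markov's inequality therefore yields
$$\Pr\Big\{\sum_Sy_j\bar\rho(m\cdot u_j)\le Y\Big\}\le\exp\Big(-\sum_S\Lambda(b_j)+\eta\sum_Sy_j(1+y_j)\Big).$$
Since $|S|=O(L)$ and $y_j\le1/b_*$, this is at most $N^{-(1+\varepsilon/4)q}$ when $\eta$ is small enough. Sum over multipliers and representatives. W.h.p., for all $0<|m|\le N$ and all $\rho$ satisfying (2.3),
$$\sum_jx_j\bar\rho(m\cdot u_j)\ge1-o(1).\tag{4.3}$$

(iv) *Return to $\pi$.* Given a cut with at most $p$ pieces and $|m|\le N$, take $\rho$ from Lemma 2.5. By (2.4) and subadditivity,
$$\bar\rho(v)\le\pi(v)+2\sum_i\xi_i\,\pi(m\cdot u_i)+\eta.$$
Substitution in (4.3) gives
$$\sum_j(x_j+2\xi_j/b_*)\,\pi(m\cdot u_j)\ge1-\eta/b_*-o(1)\ge\frac1{1+\varepsilon},$$
again for small $\eta$. The point $(1+\varepsilon)(x+2\xi/b_*)$, with $s_i^\pm=1/N$, thus satisfies every cut. Since $c\cdot\xi\le2\sum i\xi_i+O(1)$, it has the stated cost. ∎

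### 4.3. *Functions with many pieces*

**Property 4.3.** *Fix $\alpha>\frac12$. If $L^\alpha\le\log p\le L$, then w.h.p. $z_{\rm pl}(p)\le(2a+o(1))\log^2p$.*

**Proof.** Fix a small $\eta>0$. Put $\ell=\log p$, $M=\lceil4p/\eta^2\rceil$ and $T'=T'(a(1+\eta)^2\ell^2)$. Let $\tau'$ be uniform on $T'$, and let $W$ have density $J_M$.

For $0<|m|\le N$, the energy of $W+m\cdot u(\tau')$ is at most $\sum_{|l|<2M}F(lm\cdot u)$, where
$$F(v)=\Big|\frac1{|T'|}\sum_{t\in T'}e\Big(\sum_jt_jv_j\Big)\Big|^2,\qquad \int F=\frac1{|T'|}.$$
By Lemma 2.1, $F$ has degree $O(L^2)$ in each variable, and $4M/|T'|\le e^{-\eta\ell/2}$. Apply Lemma 2.2(i) with $r=\lceil2(q+1)L/(\eta\ell)\rceil$. Except with probability $N^{-q-1}$, the energy is at most $\exp O(L^{1-\alpha}\log L)$.

Since $1-\alpha<\frac12$, Lemma 4.1 now applies, using the columns of $S_0$. It gives a vector $\tau''$ that reduces the energy to $L^{1/8}$. The mean of $\tau''$ is bounded by a fixed vector of cost $O(QL)$.

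Finally, add an independent $\tau^{[h]}$ with $h=\lceil\log L\rceil$, and put $\tau=\tau'+\tau''+\tau^{[h]}$. By Lemma 2.3, w.h.p. for all $0<|m|\le N$, the density $\varphi$ of $W+m\cdot u(\tau)$ satisfies
$$\int(\varphi-1)^2\le L^{1/8}4^{-h}=o(1).$$
Moreover $\mathbb E\tau\le x$ for a vector $x$ that does not depend on $m$, with
$$c\cdot x\le a(1+\eta)^2\ell^2+O(L\log^3L).$$
The error term is $o(\ell^2)$.

For any cut with at most $p$ pieces, (4.1) and Lemma 2.5 now give
$$\sum_j\pi(m\cdot u_j)x_j\ge\int\rho\varphi-\eta\ge\tfrac12-3\eta.$$
So $x/(\frac12-3\eta)$, with $s_i^\pm=1/N$, satisfies all the cuts. Let $\eta\to0$. ∎

**Proof of Theorem 1.1.** We have $z_{\rm mi}\le z_{\rm pl}(p)$. Hence (3.1) and Property 4.2 give the value of $z_{\rm mi}$, the sufficiency in (a), and (b).

If the condition in (a) fails, then $\log p\ge L^\alpha$ along a subsequence, for some fixed $\alpha\in(0,\frac12)$. Property 3.4 shows that $z_{\rm pl}(p)/z_{\rm mi}$ does not tend to $1$.

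The lower bound in (c) is Property 3.3. The upper bound follows from Property 4.3 and from $z_{\rm pl}(p)\le z_{\rm row}(1)$, which is estimated in Property 5.3 below. ∎

## 5. Points satisfying all cuts from small groups or from few rows

### 5.1. *Reaching a prescribed set*

The factor $2$ in Property 4.3 arose because a well-spread point gives $\pi$ the mean value $\frac12$. We now steer $u(\tau)$ close to $u_0$, at almost no extra cost.

**Lemma 5.1.** *Fix $0<\theta<\theta'$ and $C$. There is a non-random $x\ge0$, with $c\cdot x\le(a\theta'^2+o(1))L^2$, for which the following holds.*

*Let $\varphi$ be a probability density on $I^q$ that is a trigonometric polynomial with at most $N^\theta$ frequencies, all satisfying $|m|\le N^C$. Let $\Omega\subseteq I^q$ satisfy $\int_\Omega\varphi\ge1-1/L$. Suppose neither depends on the data. Then with overwhelming probability, uniformly in $\varphi$ and $\Omega$, the vector $x$ is at least a convex combination of vectors $t\in\mathbb Z_+^N$ with $u_0-u(t)\in\Omega$.*

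**Proof.** Let $\tau=\tau'+\tau^{[h]}$, where $\tau'$ is uniform on $T'=T'(a\theta'^2L^2)$, $h=\lceil\sqrt L\rceil$, and the two terms are independent. The cost of $\tau$ is at most $(a\theta'^2+o(1))L^2$. The set $S$ of columns it can use has size $O(L^2)$ and total cost $O(L^4)$. Let $H=O(L^2)$ bound the entries of $\tau'$. For convenience put $\tau_0=\tau'_0=1$.

Let $\Phi$ be the set of non-zero frequencies of $\varphi$. We claim that, with overwhelming probability,
$$\sum_{m\in\Phi}\big|\mathbb E\,\tau_j\,e(m\cdot u(\tau))\big|^2\le e^{-\sqrt L}\qquad(j\in S\cup\{0\}).\tag{5.1}$$
For $j=0$ or an unreserved $j$, apply Lemma 2.2(i), with $r=\lceil\log L\rceil$, to
$$F(v)=H^{-2}\Big|\mathbb E\,\tau'_j\,e\Big(\sum_{i\ge1}\tau_i'v_i\Big)\Big|^2.$$
Here $|\Phi|\int F\le|\Phi|/|T'|\le N^{-(\theta'-\theta)/2}$. So, with overwhelming probability, the sum in (5.1) with $\tau'$ in place of $\tau$ is at most $\exp O(\log^2L)$. By Lemma 2.3, passing to $\tau$ multiplies each term by at most $4^{-h}$.

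For a reserved $j\in S$, the expectation in (5.1) equals
$$(h/K)\,e(m\cdot u_j)\,A(m)^{h-1}\,\mathbb E\,e(m\cdot u(\tau')),$$
and the estimate for $j=0$ applies. This proves the claim.

Define
$$d_j(v)=\mathbb E\,\tau_j\,\varphi(v-u(\tau)),\qquad d(v)=\mathbb E\,(1_\Omega\varphi)(v-u(\tau)).$$
Parseval's identity and (5.1) give $\int(d_j-\mathbb E\tau_j)^2\le e^{-\sqrt L}$. Also $d\le d_0$ and $\int(d_0-d)\le1/L$. Call $v$ *good* if
$$d(v)\ge1-2L^{-1/2}\quad\text{and}\quad d_j(v)\le\mathbb E\tau_j+L^{-3}\ \text{ for all } j\in S.$$
By Markov's inequality, the points that are not good have measure $o(1)$.

Let $i$ range over the first $K$ columns of $S_2$. Given $u_0$ and the columns in $S$, the points $u_0-u_i$ are independent and uniform. At least half of them are good, except with probability at most $2^{-K}$.

Choose $i$ uniformly among the good ones, and reweight the distribution of $\tau$ by the factor
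$$(1_\Omega\varphi)(u_0-u_i-u(\tau))\,/\,d(u_0-u_i).$$
Let $t$ be $\tau$ plus the $i$th unit vector. Then $u_0-u(t)\in\Omega$, and $\mathbb Et\le x$, where
$$x_j=\frac{\mathbb E\tau_j+L^{-3}}{1-2L^{-1/2}}\quad(j\in S),$$
$x_i=2/K$ on the first $K$ columns of $S_2$, and $x$ vanishes elsewhere. In this formula $\mathbb E\tau_j$ is the mean before reweighting. The vector $x$ has the required cost. ∎

### 5.2. *The two-slope fill-in*

**Property 5.2.** *Fix $\theta>0$. The cuts* (1.4) *from all valid inequalities with $\min\{\pi^+,\pi^-\}\le2N^\theta$ give w.h.p. a bound of at most $(a\theta^2+o(1))L^2$.*

**Proof.** Let $\delta=1/(N^\theta L)$ and $M=\lceil N^\theta L^2\rceil$. For $0<|m|\le N$, take
$$\varphi(v)=J_M(m\cdot v-\delta),\qquad \Omega=\{v:m\cdot v\in[0,2\delta]\}.$$
By (2.1), $\int_\Omega\varphi\ge1-L^{-2}$. The density $\varphi$ has $N^{\theta+o(1)}$ frequencies. For any fixed $\theta'>\theta$, Lemma 5.1 therefore gives a vector $x$ that w.h.p. serves for all these $m$.

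If $\pi^+\le2N^\theta$ and $u_0-u(t)\in\Omega$, validity gives
$$\sum_j\pi(m\cdot u_j)t_j\ge1-2\delta\pi^+\ge1-4/L.$$
The same inequality then holds for $x$. If instead $\pi^-\le2N^\theta$, use the set $\Omega$ belonging to $-m$. Thus $x/(1-4/L)$, with $s_i^\pm=1/N$, satisfies all the cuts. Let $\theta'\downarrow\theta$. ∎

### 5.3. *Cuts from $k$ rows*

**Property 5.3.** *For $1\le k\le q$, w.h.p. $z_{\rm row}(k)\le(ak^2+o(1))L^2$.*

**Proof.** Put $\delta=L/N$ and
$$J(w)=\prod_{i=1}^qJ_N(w_i),\qquad \omega(w)=\sum_{i=1}^q\frac{|1-e(w_i)|^2}{16\delta^2}.$$
If $\omega(w)<1$, then every $\|w_i\|<\delta$. By (2.1), $\int\omega J=O(L^{-2})$.

Given $B$, let $\Gamma$ be the lattice of integer points in its row space. Let $\Gamma^\perp\subseteq I^q$ be the subgroup annihilated by $\Gamma$. Denote by $\varphi$ and $\chi$ the averages of $J$ and $\omega J$ over translation by $\Gamma^\perp$.

Averaging retains exactly the frequencies in $\Gamma$. Hence $\varphi$ and $\chi$ depend only on $\Phi=\Gamma\cap[-2N,2N]^q$. This set has at most $(4N+1)^k$ elements. It is determined by its linear span, so there are at most $(4N+1)^{qk}$ possible sets $\Phi$, although there are infinitely many matrices $B$.

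Let $\Omega=\{v:\varphi(v)>\chi(v)\}$. The integral of $\varphi$ outside $\Omega$ is at most $\int\chi\le1/L$. For fixed $\theta'>k$, Lemma 5.1 gives a vector $x$ that w.h.p. serves for every $\Phi$.

If $v=u_0-u(t)\in\Omega$, then some $w\in v+\Gamma^\perp$ has $\omega(w)<1$. So $t$ extends to a solution of the relaxation defined by $B$, with all $s_i^\pm\le\delta$.

Every valid inequality for that relaxation, written with $\ge$, has non-negative coefficients. Indeed, any $t$ extends to a solution with bounded $s^\pm$, and each $s_i^\pm$ may be increased by any positive integer. It follows that $x$, with all $s_i^\pm=\delta$, satisfies every such inequality. The continuous variables cost $O(L)$. Let $\theta'\downarrow k$. ∎

**Proof of Theorem 1.2.** The lower bounds are in Property 3.3, and Property 5.3 is the upper bound for $z_{\rm row}(k)$.

Almost surely every $m\cdot u_0$ is irrational, so (1.1) applies. One of the two lengths in (1.1) is at least $1/(2n)$, and hence $\min\{\pi^+,\pi^-\}\le2n$. Property 5.2 therefore bounds $z_{\rm fill}(N^\theta)$. Together with $z_{\rm fill}(N^\theta)\le z_{\rm row}(1)$, this completes the proof. ∎

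Property 5.2 also covers every minimal two-slope inequality with at most $N^\theta$ pieces, since some piece has length at least $N^{-\theta}$ and height at most $1$. These inequalities are all extreme [11, Corollary 3.5]. Yet for $\theta\le1/\sqrt2$, all of them together prove asymptotically at most half of the bound given by one three-slope function from Lemma 3.2 with as many pieces.

The results concern one round of cuts on the model (1.3), and give no rate of convergence. When $\log p=L^\alpha$ with $0<\alpha<\frac12$, they place $z_{\rm pl}(p)/z_{\rm mi}$ between two constants greater than $1$. The exact constant in that range, and the behaviour at $\alpha=\frac12$, are not determined here.
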